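# A SHORT PROOF OF ZASLAVSKI'S SUFFICIENT CONDITIONS FOR THE EXACT PENALTY PROPERTY IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of two theorems of Zaslavski on exact penalization of a single equality or inequality constraint. The hypotheses are his: a lower semicontinuous coercive objective which is bounded below, a compactness condition, and smoothness together with a second-order condition at the solutions where the constraint is active. The proof rests on the concavity of a function of one real variable and needs no variational principle.

*Mathematics Subject Classification:* 49M30, 90C26, 90C30.

*Keywords:* Concave function, critical point, exact penalty, Hilbert space.

## 1. Introduction and the main results

Exact penalization, which goes back to Eremin [8] and Zangwill [11], replaces a constraint by a term in the objective whose coefficient stays finite. See [3] for a survey. Zaslavski obtained sufficient conditions for exactness for locally Lipschitz data in [12]. In [13] he treated smooth data in a Hilbert space, allowing the gradient of the constraint to vanish on the constraint set. In [14] he required smoothness only near the solutions, with a compactness assumption in place of the Palais–Smale type condition of [13]. This note gives a short proof of the main results of [14].

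Throughout, $X$ is a real Hilbert space and $B(x,r)$ is the closed ball with center $x$ and radius $r$. We write $\inf(h;A)$ for the infimum of a function $h$ on a set $A$, and $\inf(h)=\inf(h;X)$.

Fix a continuous function $g:X\to\mathbb R$ and a value $c$ of $g$. Fix also a lower semicontinuous function $f:X\to\mathbb R\cup\{\infty\}$ with $\inf(f)>-\infty$ and

$$f(x)\to\infty\quad\text{as}\quad\|x\|\to\infty. \tag{1.1}$$

The two problems under study are to minimize $f$ on $g^{-1}(c)$ and on $g^{-1}((-\infty,c])$.

Call $z\in X$ a *smooth point* if, on some open ball around $z$, the function $g$ is of class $C^2$ and $f$ is finite and has a Lipschitz Fréchet derivative. For such a point, $z\in Cr(g,+)$ means that

$$g'(z)=0\quad\text{and}\quad\langle g''(z)v,v\rangle\ge0\ \text{ for all }v\in X,$$

and $z\in Cr(g,-)$ means that $z\in Cr(-g,+)$. The assumptions of [14] are as follows.

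**(A1)** For some $\gamma>0$, all the sets $\{x\in B(0,r):|g(x)-c|\le\gamma\}$, $r>0$, are compact.

**(A2)** Every $z$ with $g(z)=c$ and $f(z)=\inf(f;g^{-1}(c))$ is a smooth point outside $Cr(g,+)\cup Cr(g,-)$.

**(A3)** Every $z$ with $g(z)=c$ and $f(z)=\inf(f;g^{-1}((-\infty,c]))$ is a smooth point outside $Cr(g,+)$.

In [14] the requirement on $f$ near $z$ is that it be Lipschitz with a locally Lipschitz derivative. Shrinking the ball shows that this is equivalent to the one above.

**Theorem 1.1** ([14, Theorem 1.1]). *Suppose that (A1) and (A2) hold and that $m=\inf(f;g^{-1}(c))$ is finite. Then some $\Lambda_0>0$ has the following property. To every $\epsilon>0$ there corresponds $\delta\in(0,\epsilon)$ such that, whenever $\lambda\ge\Lambda_0$ and*

$$f(x)+\lambda|g(x)-c|\le\inf(f+\lambda|g-c|)+\delta,$$

*the ball $B(x,\epsilon)$ contains a point $y$ with $g(y)=c$ and $f(y)\le m+\epsilon$.*

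**Theorem 1.2** ([14, Theorem 1.2]). *Suppose that (A1) and (A3) hold and that $m=\inf(f;g^{-1}((-\infty,c]))$ is finite. Then some $\Lambda_0>0$ has the following property. To every $\epsilon>0$ there corresponds $\delta\in(0,\epsilon)$ such that, whenever $\lambda\ge\Lambda_0$ and*

$$f(x)+\lambda\max\{g(x)-c,0\}\le\inf(f+\lambda\max\{g-c,0\})+\delta,$$

*the ball $B(x,\epsilon)$ contains a point $y$ with $g(y)\le c$ and $f(y)\le m+\epsilon$.*

The only earlier proof known to us is that of [14]. It perturbs the penalized functions, produces minimizers by the Deville–Godefroy–Zizler variational principle [4], derives first- and second-order conditions at them from Taylor estimates, and passes to the limit in those conditions.

We replace all of this by one observation. Through each point near a solution $z\in g^{-1}(c)$ at which $g>c$, there passes an arc with both ends in $g^{-1}(c)$ along which $f+\mu(g-c)$ is concave, for a fixed $\mu$. A concave function on an interval is smallest at an endpoint, and here both endpoints are feasible.

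Several ingredients have precedents. Using a large penalty to make the objective concave is a familiar device in zero-one and DC programming; see [9], [10]. Parabolic arcs are standard in second-order theory [2]. The reduction of global exactness to a local estimate is an instance of Dolgopolik's localization principle [5], [6, Theorem 4.1], and the reduction of exactness to equality of optimal values appears in [5, Corollary 3.3]. From [14] we keep the joint treatment of the two problems, the extraction of a convergent subsequence and the change of sign of $g$. For a different exactness result with degenerate constraints, see [1]. No result of these papers is assumed below.

The proof also gives a little more.

**Theorem 1.3.** *Theorems 1.1 and 1.2 remain true if (1.1) and (A1) are replaced by the following weaker condition, all other assumptions being kept.*

**(C)** *Every sequence $\{x_k\}$ with $g(x_k)\to c$ and $\limsup_k f(x_k)\le m$ has a norm convergent subsequence.*

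This is a well-posedness condition of Levitin–Polyak type; see [7] for the use of such conditions in exact penalization. The weakening matters because (A1) forces $\dim X<\infty$. Indeed, by the continuity of $g$, it makes a small closed ball around any point of $g^{-1}(c)$ compact.

Condition (C) carries no such restriction. For example, for $x=(\xi_1,\xi_2,\dots)\in\ell^2$ let

$$g(x)=\xi_1\xi_2,\qquad f(x)=\|x\|^4-\xi_1\xi_2,\qquad c=0.$$

Both problems have $m=0$ and the unique solution $0$, where $g''$ is indefinite. So (A2) and (A3) hold, and (C) follows from $\|x\|^4=f(x)+g(x)$.

## 2. Proofs of Theorems 1.1–1.3

**Lemma 2.1.** *Let $z$ be a smooth point with $g(z)=c$ and $z\notin Cr(g,+)$. Then there are $\mu>0$ and a neighborhood $V$ of $z$ such that*

$$f(x)+\mu(g(x)-c)\ge\inf(f;g^{-1}(c))\quad\text{for all }x\in V\text{ with }g(x)>c.$$

*Proof.* Put $w=g'(z)$. If $w\ne0$, let $v=0$. If $w=0$, choose $v$ with $\langle g''(z)v,v\rangle<0$. For $(x,t)$ near $(z,0)$ define

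$$F_x(t)=f(x+tv-t^2w),\qquad G_x(t)=g(x+tv-t^2w)-c.$$

Then

$$G_z(0)=0,\qquad G_z'(0)=\langle w,v\rangle=0,\qquad G_z''(0)=\langle g''(z)v,v\rangle-2\|w\|^2<0. \tag{2.1}$$

Near $(z,0)$, the function $G_x''(t)$ is continuous in $(x,t)$, and $F_x'(t)=\langle f'(x+tv-t^2w),\,v-2tw\rangle$ is Lipschitz in $(x,t)$. Hence there are $r,\alpha,L>0$ such that, for all $x\in B(z,r)$,

$$G_x''\le-\alpha\quad\text{and}\quad F_x'\text{ is }L\text{-Lipschitz}\quad\text{on }[-r,r]. \tag{2.2}$$

Set $\mu=L/\alpha$. For these $x$ the function $F_x+\mu G_x$ has a nonincreasing derivative on $[-r,r]$, so it is concave there.

By (2.1) and (2.2), $G_z(\pm r)<0$. Therefore $G_x(\pm r)<0$ for all $x$ in some neighborhood $V\subset B(z,r)$ of $z$. If $x\in V$ and $g(x)>c$, then $G_x(0)>0$, so $G_x$ has zeros $a\in(-r,0)$ and $b\in(0,r)$. By concavity,

$$f(x)+\mu(g(x)-c)=(F_x+\mu G_x)(0)\ge\min\{F_x(a),F_x(b)\}.$$

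Both $F_x(a)$ and $F_x(b)$ are values of $f$ at points of $g^{-1}(c)$. $\square$

*Proof of Theorems 1.1–1.3.* Let $p=|g-c|$ for the equality constraint and $p=\max\{g-c,0\}$ for the inequality constraint. Put $A=p^{-1}(0)$ and $\psi_\lambda=f+\lambda p$. In both cases $g^{-1}(c)\subset A$, $m=\inf(f;A)$, and $p=|g-c|$ outside $A$.

A sequence as in (C) is bounded by (1.1), so it has a convergent subsequence by (A1). Thus (C) holds, and we make no further use of (1.1) or (A1). Since $g$ is continuous and $f$ is lower semicontinuous, the limit $z$ of such a subsequence has $g(z)=c$ and $f(z)\le m$. In particular $z\in A$, and so

$$g(z)=c,\qquad f(z)=m. \tag{2.3}$$

*Step 1: there is $\Lambda>0$ such that $\psi_\Lambda\ge m$ on $X$.*

Otherwise, for each integer $k\ge1$ there is $x_k$ with $\psi_k(x_k)<m$. Then $f(x_k)<m$, so $x_k\notin A$ and

$$0<|g(x_k)-c|=p(x_k)\le\frac{m-\inf(f)}{k}.$$

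By (C), along a subsequence $x_k$ converges to a point $z$ satisfying (2.3), and $g(x_k)-c$ has constant sign.

If the sign is positive, (A2) or (A3) allows us to apply Lemma 2.1 at $z$. A negative sign is possible only for the equality constraint, and then (A2) allows us to apply the lemma to $-g$ and $-c$. Either way, for large $k$ in the subsequence,

$$\psi_k(x_k)\ge f(x_k)+\mu|g(x_k)-c|\ge\inf(f;g^{-1}(c))\ge m,$$

a contradiction.

*Step 2: the number $\Lambda_0=\Lambda+1$ has the required property.*

Given $\epsilon>0$, choose $\delta\in(0,\epsilon)$ such that every $x$ with

$$|g(x)-c|\le\delta,\qquad f(x)\le m+\delta \tag{2.4}$$

lies within distance $\epsilon$ of a point satisfying (2.3). Such a $\delta$ exists, since counterexamples for $\delta=\epsilon/2,\epsilon/3,\dots$ would, by (C), have a subsequence converging to such a point.

Let $\lambda\ge\Lambda_0$ and $\psi_\lambda(x)\le\inf(\psi_\lambda)+\delta$. Since $\psi_\lambda=f$ on $A$, we have $\inf(\psi_\lambda)\le m$. Hence $f(x)\le m+\delta$ and, by Step 1,

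$$m+p(x)\le\psi_\Lambda(x)+p(x)\le\psi_\lambda(x)\le m+\delta.$$

If $x\in A$, take $y=x$. If not, then $|g(x)-c|=p(x)\le\delta$, so (2.4) holds and the choice of $\delta$ provides $y$. $\square$
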